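# Control of Non-Interferent Timed Systems Beyond Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benattar, Cassez, Lime and Roux showed that enforcing strong non-deterministic non-interference (SNNI), or its cosimulation variant (CSNNI), on a timed automaton is EXPTIME-complete when the low-level part of the automaton is deterministic. They left open the general CSNNI control problem and the control problem for the bisimulation variant (BSNNI). We consider automata without silent edges, and fully informed controllers that may stop time only by offering a controllable action. We prove that: (1) CSNNI control is EXPTIME-complete with no determinism hypothesis, and a solution that is greatest up to simulation is computable whenever a solution exists; (2) for SNNI, determinism can be weakened to a bound on the number of low-level states compatible with one observation; (3) BSNNI control is undecidable, already for deterministic automata with one clock.

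**Index Terms.** Non-Interference, Timed Automata, Simulation, Control, Synthesis

## I. Introduction

A system shared by users with different clearances may reveal confidential activity through the nature or the dates of its public actions. *Non-interference* excludes such leaks. The actions are divided into high-level actions $\Sigma_h$ and low-level actions $\Sigma_l$, and the system with $\Sigma_h$ hidden is compared to the system with $\Sigma_h$ removed. Comparison by traces, mutual simulation or bisimulation gives the properties SNNI, CSNNI and BSNNI [2], [3].

If the property fails, one may try to restore it by disabling actions from a given set $\Sigma_c$. The *control problem* (CP) asks whether this is possible, and the *controller synthesis problem* (CSP) asks for a witness. The difficulty is that the specification is the low-level part of the *controlled* system. Enabling a low-level action helps to conceal other behaviors, but it may also create new behaviors that must be concealed.

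***Related Work.*** The closest work is by Benattar, Cassez, Lime and Roux [1]. It concerns the class *dTA* of timed automata whose low-level part is deterministic. Its main theorem states that SNNI-CP and SNNI-CSP are EXPTIME-complete on *dTA* and provides a most permissive controller [1, Theorem 6]. The same is obtained for CSNNI [1, Theorem 11]. For general timed automata, [1] shows that SNNI-CP is undecidable and that CSNNI need not have a most permissive controller. It lists CSNNI-CP as open and leaves BSNNI-CP for future work.

The earlier control results, timed [3] and untimed [4], take the controllable actions to be the high-level ones. Under that assumption, [3] proves timed CSNNI control decidable. The survey [5] covers this line of work. More recent papers on timed control treat opacity against attackers with limited observations [6], [7]. We know of no later progress on the two questions of [1].

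Several of our ingredients have precedents. Fixed points on pairs of states, and permissiveness up to simulation, are used in untimed control against a *fixed* specification [8], [9]. Passing to successors that are maximal for simulation is familiar from minimization [10]. Bounded subset constructions underlie the determinization procedure of [11]. Encoding counters by events repeated after one time unit is due to Alur and Dill [12], and silent resets are known to make one clock sufficient for undecidability [13].

***Our Contribution.*** The following results hold for any set $\Sigma_c$, for automata without silent edges and the controllers of Definition 1.

1. We remove the determinism hypothesis for CSNNI (Theorem 2). The control problem remains EXPTIME-complete. On positive instances we compute one CSNNI controller whose low-level part simulates every other CSNNI controller.
2. We extend the main theorem of [1] for SNNI to automata of *width* at most $k$, in which the low-level runs with a given observation reach at most $k$ states (Theorem 1). The time bound is $2^{\mathrm{poly}(|A|,k)}$. Automata in *dTA* have width 1, and non-deterministic event-recording and integer-reset low-level parts have bounded width.
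3. We prove BSNNI-CP undecidable for deterministic one-clock automata (Theorem 3).

***Organization of the paper.*** Section II fixes notation and Section III defines the problems. Section IV constructs the fixed point used by both algorithms. Section V treats SNNI, Section VI treats CSNNI and BSNNI, and Section VII concludes.

## II. Preliminaries

A *timed automaton* (TA) $A=(Q,q_0,X,\Sigma,E,Inv)$ has finite sets of locations, clocks, actions and edges. Each edge carries a guard, an action of $\Sigma$ and a set of clocks to reset. As in the timed game automata of [1], there are no silent edges. Guards are conjunctions of constraints $x\bowtie c$, with $c\in\mathbb N$ written in binary, and invariants are conjunctions of upper bounds. A TA is *deterministic* if edges with the same source, the same action and compatible guards have the same resets and target.

Let $M$ be the largest constant of $A$. We identify all clock values above $M$ with a single value $\infty$, which does not change the tree of runs. A *state* is a location with a valuation satisfying its invariant. The set of states is $S$, and the initial state is $s_0=(q_0,\vec 0)\in S$. A state $s$ *can wait* $d\in\mathbb R_+$ if $s+d\in S$. Its finite set of successors by an action $a$ is $\mathrm{post}_a(s)$. The notations $\mathrm{post}_a(U)$ and $U+d$ extend these operations to sets.

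A *run* is a finite sequence of action and delay transitions from $s_0$, where consecutive delays are merged and zero delays are ignored. The empty run is $\rho_0$, and $\mathrm{last}(\rho)$ is the last state of $\rho$. A *step* $\rho\xrightarrow{e}\rho'$ extends $\rho$ by one transition labelled $e\in\Sigma\cup\mathbb R_+$. We write $\rho+d$ for the extension by a delay $d$.

The *region* of a tuple of $m$ states consists of its locations and the clock region of the joint valuation of its $n=m|X|$ clocks.

**Fact 1** ([12]). *There are at most $|Q|^m\,n!\,2^n(2M+2)^n$ regions of $m$-tuples. The region of a tuple effectively determines:*

- *which edges can be fired in each component;*
- *the region of any tuple obtained by selecting or repeating components and firing edges in them;*
- *the sequence of regions crossed as time passes.*

## III. Non-Interference Properties and Control Problems

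The alphabet has two independent partitions: into low and high actions, $\Sigma=\Sigma_l\uplus\Sigma_h$, and into controllable and uncontrollable actions, $\Sigma=\Sigma_c\uplus\Sigma_u$.

### A. Controllers

We identify a controller with the set of runs it allows.

**Definition 1** (Controller). A *controller* is a non-empty set $T$ of runs that is closed under prefixes, including shortening of the last delay, and satisfies the following for each $\rho\in T$.

- **(C1)** $T$ contains every extension of $\rho$ by an uncontrollable action.
- **(C2)** For each controllable action, $T$ contains either all extensions of $\rho$ by that action or none.
- **(C3)** $T$ contains every extension of $\rho$ by a delay, or it contains an extension of $\rho$ by a delay (possibly zero) followed by a controllable action.

**Remark 1.** This definition settles two points of the formalism of [1].

First, (C3) says that time can be stopped only by offering a controllable action. Such a condition is implicit in [1], which identifies control with verification when $\Sigma_c=\varnothing$. Our lower bounds use it, but our algorithms do not depend on it. Deleting (C3), and (F3) below, gives the same upper bounds and optimality statements for controllers that may block.

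Second, the allowed delays may form a half-open interval, as with an added invariant $x<1$. The inductive rule for delays in [1] does not create such intervals, but most permissive controllers need them. If a controllable action is available on $[0,1)$ and a violation becomes possible at date 1, there is no largest safe closed interval.

As in [1], Zeno runs are not excluded.

### B. SNNI, CSNNI and BSNNI

A run is *low* if it contains no high action, and $T_l$ is the set of low runs of $T$. The *trace* of a run is the sequence of its low actions with their dates. Its *observation* $\mathrm{obs}(\rho)$ is its trace together with its total duration.

For controllers $T$ and $T'$, a *simulation* is a relation $R\subseteq T\times T'_l$ such that, whenever $\rho R\sigma$ and $\rho\xrightarrow{e}\rho'$ in $T$:

- if $e\in\Sigma_h$, then $\rho'R\sigma$;
- otherwise there is a step $\sigma\xrightarrow{e}\sigma'$ in $T'$ with $\rho'R\sigma'$.

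We write $T\sqsubseteq T'$ if some simulation contains $(\rho_0,\rho_0)$.

**Definition 2** (Non-interference). A controller $T$ is

- *SNNI* if the trace of each run of $T$ is the trace of a run of $T_l$;
- *CSNNI* if $T\sqsubseteq T$;
- *BSNNI* if $T\sqsubseteq T$ is witnessed by a simulation $R$ with the following converse property. If $\rho R\sigma$ and $\sigma\xrightarrow{e}\sigma'$ in $T_l$, then $\rho'R\sigma'$ for some $\rho'\in T$ obtained from $\rho$ by high steps, one $e$-step and high steps.

These are the definitions of [1], written step by step for the controlled system. BSNNI implies CSNNI, which implies SNNI. For each property, the CP asks whether some controller has it.

Our solutions to the CSP are *$k$-tracking controllers*. Such a controller stores at most $k$ states of $A$. It updates them by letting them wait, firing edges from them or discarding them. Its decisions and updates are given by a finite table indexed by the regions of the tuple of the current and stored states.

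**Definition 3** (Width). For a controller $T$ and $\rho\in T$, let
$$V_T(\rho)=\{\mathrm{last}(\sigma)\mid\sigma\in T_l,\ \mathrm{obs}(\sigma)=\mathrm{obs}(\rho)\}.$$
The *width* of $T$ is $\sup_\rho|V_T(\rho)|$. The width of $A$ is that of the controller allowing all runs. It bounds the width of every controller of $A$.

**Example 1.** Automata in *dTA* have width 1. In each of the following cases, the high edges are arbitrary and the low edges may be non-deterministic.

- (a) The resets of a low edge depend only on its action, as in event-recording automata [14]. The observation of a low run then determines its valuation, so the width is at most $|Q|$.
- (b) Each low edge with a reset has an equality in its guard. Low runs then reset clocks only at integer dates, so the width is at most $|Q|(M+2)^{|X|}$.
- (c) Low runs perform at most $N$ actions in any closed interval of length $M$. A finite clock value then measures the time since the start or since one of $N$ observed dates, so the width is at most $|Q|(N+2)^{|X|}$.

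### C. A Lower Bound

EXPTIME-hardness on *dTA* is [1, Theorem 5]. We give a short proof to confirm it under Definition 1. A *leak* is a location that is entered only by uncontrollable high actions and has a loop labelled by an uncontrollable low action used nowhere else. No SNNI controller reaches a leak.

**Proposition 1.** *SNNI-CP and CSNNI-CP are EXPTIME-hard for deterministic two-clock TA whose resets depend only on the actions.*

*Proof.* A countdown game consists of a finite graph with positive integer weights, an initial vertex and a budget $n$, with numbers in binary. At a vertex $q$ with remaining budget $r>0$, the first player chooses a weight $d\le r$ of an edge leaving $q$. The opponent chooses an edge of weight $d$ from $q$, and the budget becomes $r-d$. Deciding whether the first player can force the budget to $0$ is EXPTIME-complete [15].

Use clocks $x,y$. Each vertex $q$ becomes a location without invariant, with these edges:

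- for each weight $d$ at $q$, a controllable low action $a_d$, with guard $x=d\wedge y\le n$ and reset of $x$, to a location $(q,d)$;
- a controllable low action, with guard $x=0\wedge y=n$, to a sink;
- an uncontrollable high action, with guard $y>n$, to a leak.

Location $(q,d)$ has invariant $x\le0$. For each edge of weight $d$ from $q$ to $q'$, it has an uncontrollable low action $b_{q'}$ to $q'$.

An SNNI controller cannot allow all delays at $q$. By (C3), it offers a legal weight whenever the remaining budget is positive, and by (C1) it allows all replies. It therefore yields a winning strategy. Conversely, following a winning strategy and then entering the sink defines a controller with only low runs, which is CSNNI. ∎

## IV. A Fixed Point for Non-Interference

We attach to the current state $s$ a set $V$ of states, its *shadow*. The shadow holds the ends of the low runs that conceal the current run. The key requirement is that these low runs be concealed by the *same* shadow, so that we never need shadows of shadows.

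Let $\mathcal V$ be either the family $\mathcal V_k$ of sets of at most $k\ge1$ states, including $\varnothing$, or the family $\mathcal V_\bullet$ of singletons. In the latter case put $k=1$. A *position* is a pair $(s,V)\in S\times\mathcal V$. The initial position is $p_0=(s_0,\{s_0\})$.

Fix a set $Z$ of positions. For $a\in\Sigma_l$, a set $U\subseteq S$ *$a$-covers* a state $s$ if
$$\forall s'\in\mathrm{post}_a(s)\quad\exists V'\subseteq\mathrm{post}_a(U):\quad V'\ne\varnothing\ \text{ and }\ (s',V')\in Z.$$
This property is preserved by enlarging $U$. Hence, among the subsets of $V$ that $a$-cover each of their own elements, there is a largest one, denoted $V^a$.

A low action $a$ is *safe* at $(s,V)$ if $V^a$ $a$-covers $s$. A high action $h$ is *safe* at $(s,V)$ if $(s',V)\in Z$ for all $s'\in\mathrm{post}_h(s)$. An action with no successor at $s$ is safe vacuously.

**Definition 4** (Moves). There is a *$Z$-move* $(s,V)\xrightarrow{e}(s',V')$ if $(s',V')\in Z$ and one of the following holds.

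1. $e\in\Sigma_h$ is safe at $(s,V)$, $s'\in\mathrm{post}_e(s)$ and $V'=V$.
2. $e\in\Sigma_l$ is safe at $(s,V)$, $s'\in\mathrm{post}_e(s)$ and $\varnothing\ne V'\subseteq\mathrm{post}_e(V^e)$.
3. $e\in\mathbb R_+$, and there is a non-increasing family $(V_\delta)_{0\le\delta\le e}$ of subsets of $V$ such that $(s+\delta,V_\delta+\delta)\in Z$ for all $\delta$, $s'=s+e$ and $V'=V_e+e$.

The definitions give the following property.

> (†) If an action $e$ is safe at $(s,V)$, then for each $s'\in\mathrm{post}_e(s)$ there is a move $(s,V)\xrightarrow{e}(s',V')$.

**Definition 5.** $\Phi(Z)$ is the set of positions $(s,V)\in Z$ such that:

- **(F1)** $(t,V)\in Z$ for every $t\in V$;
- **(F2)** every uncontrollable action is safe at $(s,V)$;
- **(F3)** from $(s,V)$ there is a $Z$-move for every delay that $s$ can wait, or there is a delay $Z$-move followed by a $Z$-move labelled by a controllable action.

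**Lemma 1.** *$\Phi$ has a fixed point $Z^*$ containing every $Z$ with $Z\subseteq\Phi(Z)$. The set $Z^*$ and its moves depend only on regions and are computable in time $2^{\mathrm{poly}(|A|,k)}$. For fixed $k$ and $|X|$, the time is polynomial in $|A|+M$.*

*Proof.* Enlarging $Z$ preserves covering and enlarges each $V^a$. It therefore preserves safe actions and moves, so $\Phi$ is monotone.

Represent a position by a tuple $(s,t_1,\dots,t_m)$ with $m\le k$. Call $Z$ *regional* if membership depends only on the region of this tuple. We show that $\Phi(Z)$ is regional and computable when $Z$ is.

Consider an action. By Fact 1, covering, $V^a$, safety and the moves are determined by the region of the position. They are found by enumerating the subsets of $V$ and the sets of at most $k$ successors of its elements.

Consider a delay during which the tuple crosses the regions $r_0,\dots,r_j$. Given a witnessing family $(V_\delta)$, replace it during the time spent in $r_i$ by its smallest value there. As $Z$ is regional, the new family witnesses the same move. The moves for this delay thus correspond to chains
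$$\{1,\dots,m\}\supseteq J_0\supseteq\dots\supseteq J_j$$
such that the restriction of each $r_i$ to $s$ and the components in $J_i$ lies in $Z$. Finding these chains is a reachability problem on pairs $(r_i,J)$.

Conditions (F1)–(F3) can therefore be evaluated on regions. Starting from the set of all positions, the iterates of $\Phi$ decrease, and they stabilize after at most as many rounds as there are regions. By monotonicity, each iterate contains every $Z$ with $Z\subseteq\Phi(Z)$, whether regional or not. The time bounds follow from Fact 1. ∎

The next lemma passes from a controller to $Z^*$. For $H\subseteq T\times\mathcal V$, put
$$Z_H=\{(\mathrm{last}(\rho),V)\mid(\rho,V)\in H\}.$$
We call $H$ an *annotation* of $T$ if $(\rho_0,\{s_0\})\in H$ and, for each $(\rho,V)\in H$:

- **(A1)** $(t,V)\in Z_H$ for every $t\in V$;
- **(A2)** for every step $\rho\xrightarrow{e}\rho'$ of $T$, there is a $Z_H$-move $(\mathrm{last}(\rho),V)\xrightarrow{e}(\mathrm{last}(\rho'),V')$ with $(\rho',V')\in H$.

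**Lemma 2.** *If $H$ is an annotation of a controller, then $Z_H\subseteq Z^*$. In particular, $p_0\in Z^*$ and the moves in (A2) are $Z^*$-moves.*

*Proof.* We check that $Z_H\subseteq\Phi(Z_H)$. Condition (F1) is (A1). An uncontrollable action with a successor labels a step of $T$ by (C1), and hence a move by (A2), so it is safe. This gives (F2). Finally, (A2) turns the steps provided by (C3) into the moves required by (F3). ∎

In the other direction, each element of a shadow can itself follow the moves.

**Lemma 3.** *Let $(s,V)\xrightarrow{e}(s',V')$ be a $Z^*$-move with $e\notin\Sigma_h$, and let $t'\in V'$. Then there is a $Z^*$-move $(t,V)\xrightarrow{e}(t',V')$ with $t\in V$.*

*Proof.* If $e\in\Sigma_l$, choose $t\in V^e$ with $t'\in\mathrm{post}_e(t)$. Since $V^e$ $e$-covers $t$, the action is safe at $(t,V)$. Moreover $(t',V')\in Z^*$ by (F1).

If $e$ is a delay witnessed by $(V_\delta)$, choose $t\in V_e$ with $t'=t+e$. Then $t\in V_\delta$ for all $\delta\le e$, so $(t+\delta,V_\delta+\delta)\in Z^*$ by (F1). The same family witnesses the required move. ∎

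## V. The SNNI Control Problem

### A. Algorithm for Bounded Width

Take $\mathcal V=\mathcal V_k$. A *path* is a sequence of $Z^*$-moves from $p_0$. Its labels and first components form a run, and we say that the path is *over* this run. Let $T_k$ be the set of runs that have a path over them.

**Lemma 4.** *If $p_0\in Z^*$, then $T_k$ is an SNNI controller. If a path over $\rho$ ends in $(s,V)$, then $V\subseteq V_{T_k}(\rho)$.*

*Proof.* Delay moves can be shortened, so $T_k$ is closed under prefixes. Every path ends in $Z^*$. Thus (F2) and (†) give (C1), and (F3) gives (C3). An action labelling a move is safe at its source, so (†) gives (C2).

We claim that if a path over $\rho$ ends in $(s,V)$ and $t\in V$, then some path over a low run with observation $\mathrm{obs}(\rho)$ ends in $(t,V)$. We use induction on the path. The empty path is immediate. A high move changes neither the shadow nor the observation. For any other move, Lemma 3 extends a path given by the induction hypothesis.

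The claim gives the stated inclusion. For SNNI, take a run with a non-empty trace and cut a path over it just after its last low action. The shadow at that point is non-empty, so the claim provides a low run with the same trace. ∎

**Lemma 5.** *Let $T$ be an SNNI controller of width at most $k$. Then $H=\{(\rho,V_T(\rho))\mid\rho\in T\}$ is an annotation. Consequently $p_0\in Z^*$ and $T\subseteq T_k$.*

*Proof.* We have $V_T(\rho_0)=\{s_0\}$. Condition (A1) holds because $V_T$ depends only on the observation. For (A2), take a step $\rho\xrightarrow{e}\rho'$ of $T$ and put $s=\mathrm{last}(\rho)$, $V=V_T(\rho)$ and $V'=V_T(\rho')$.

*High action.* By (C1) and (C2), all $e$-extensions of $\rho$ are in $T$. They have the same observation as $\rho$. So $e$ is safe and $V'=V$.

*Low action.* Let $U\subseteq V$ consist of the last states of those $\sigma\in T_l$ with $\mathrm{obs}(\sigma)=\mathrm{obs}(\rho)$ that have an $e$-step in $T$. All $e$-extensions of these runs, and of $\rho$, lie in $T$ and have observation $\mathrm{obs}(\rho')$. Conversely, every run of $T_l$ with that observation is an $e$-extension of such a $\sigma$. Hence $V'=\mathrm{post}_e(U)$.

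By SNNI, some run of $T_l$ has the trace of $\rho'$. Cutting it after its last action shows that $V'\ne\varnothing$. Therefore $U$ $e$-covers $s$ and each element of $U$, always with the witness $V'$. It follows that $U\subseteq V^e$, so $e$ is safe and the required move exists.

*Delay.* For $0\le\delta\le e$, put
$$V_\delta=\{\mathrm{last}(\sigma)\mid\sigma\in T_l,\ \mathrm{obs}(\sigma)=\mathrm{obs}(\rho),\ \sigma+\delta\in T\}.$$
This family is non-increasing. A low run with observation $\mathrm{obs}(\rho+\delta)$ has no action later than the duration of $\rho$, so it has the form $\sigma+\delta$ with $\mathrm{obs}(\sigma)=\mathrm{obs}(\rho)$. Thus $V_\delta+\delta=V_T(\rho+\delta)$, and the family witnesses the move.

By Lemma 2, $p_0\in Z^*$, and each $\rho\in T$ has a path over it ending in $(\mathrm{last}(\rho),V_T(\rho))$. ∎

**Theorem 1.** *Given $k$ and a TA $A$ of width at most $k$, SNNI-CP can be decided in time $2^{\mathrm{poly}(|A|,k)}$. It is EXPTIME-complete when $k$ is written in unary. On positive instances, one SNNI controller contains all the others. This controller is $k$-tracking and is computable within the same bound.*

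*Proof.* Every controller has width at most $k$. By Lemmas 4 and 5, an SNNI controller exists iff $p_0\in Z^*$, and then $T_k$ is the largest one. Lemma 1 and Proposition 1 give the complexity.

To implement $T_k$, store $V(\rho)=V_{T_k}(\rho)$. Lemma 5, applied to $T_k$, gives a path over $\rho$ ending in $(\mathrm{last}(\rho),V(\rho))$. It also matches each step $\rho\xrightarrow{e}\rho'$ of $T_k$ by a move to $(\mathrm{last}(\rho'),V(\rho'))$. So a step is allowed iff there is a $Z^*$-move
$$(\mathrm{last}(\rho),V(\rho))\xrightarrow{e}(\mathrm{last}(\rho'),V').$$
By Lemma 4, $V(\rho')$ is the largest such $V'$. Both the decision and the update can be read from the table of Lemma 1. ∎

The case $k=1$ contains [1, Theorem 6]. Example 1 gives the following further cases.

**Corollary 1.** *SNNI-CP is EXPTIME-complete for class (a) of Example 1. It is in 2EXPTIME for class (b), and for class (c) with $N$ given in binary. In each case the most permissive controller is computable on positive instances.*

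Lemmas 4 and 5 assume nothing about the width of $A$. On an arbitrary TA, the test $p_0\in Z^*$ is therefore sound, and it succeeds whenever *some* SNNI controller has width at most $k$.

### B. A Deterministic Language Is Not Enough

The conclusion of [1] says that SNNI-CP is solvable when the low-level part can be determinized. This cannot be read as a condition on the language alone.

**Proposition 2.** *SNNI-CP is undecidable even when the traces of the low runs of $A$ form the language of a given deterministic TA.*

*Proof.* Whether an uncontrolled TA $A_0$ is SNNI is undecidable [3]. Make all actions of $A_0$ uncontrollable. Add a clock $z$, an uncontrollable low action $a$, a controllable low action $c$, a leak, and locations $q,q_1,q_2,u$ without invariants. The initial location is $q$. Add these edges:

- $a$-edges with guard $z=0$ from $q$ to both $q_1$ and $q_2$;
- $c$-edges with guard $z=0$ from $q_1$ to the initial location of $A_0$, and from $q_2$ to $u$;
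- loops at $u$ for all low actions of $A_0$;
- uncontrollable high edges to the leak from $u$, and from $q_1$ with guard $z>0$.

The traces of low runs are the prefixes of the words $(a,0)(c,0)w$, where $w$ is any timed word over the low actions of $A_0$. A deterministic TA generates this language.

An SNNI controller must disable $c$ at $q_2$. It must also stop time at $q_1$, and so enable $c$ there. By (C1) and (C3), it restricts nothing inside $A_0$. The controller so determined is SNNI iff $A_0$ is. ∎

## VI. CSNNI and BSNNI Control Problems

### A. CSNNI-CP and CSNNI-CSP

Now $A$ is any TA, possibly of unbounded width. Take $\mathcal V=\mathcal V_\bullet$ and write $(s,t)$ for $(s,\{t\})$.

In a CSNNI controller, a low run may be simulated only by a different low run, which is simulated by a third, and so on. We first show that such chains can be closed.

Fix a controller $T$, and let $\preceq\ \subseteq T\times T_l$ be the union of all simulations, which is itself a simulation. The composition of $\preceq$ with itself is also a simulation, because a step of $T_l$ is a step of $T$. Hence $\preceq$ is transitive. It need not be reflexive on $T_l$. Call a low run $\nu$ *stable* if $\nu\preceq\nu$.

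**Lemma 6.** *Suppose that $\rho\preceq\nu$, that $\nu$ is stable, and that $\rho\xrightarrow{e}\rho'$ in $T$ with $e\notin\Sigma_h$. Then $T$ has a step $\nu\xrightarrow{e}\nu'$ with $\nu'$ stable and $\rho'\preceq\nu'$.*

*Proof.* Since $\rho\preceq\nu$, some $e$-successor $\nu_1$ of $\nu$ in $T$ satisfies $\rho'\preceq\nu_1$. Since $\nu\preceq\nu$, each $e$-successor of $\nu$ in $T$ is simulated by such a successor. We obtain an infinite chain
$$\rho'\preceq\nu_1\preceq\nu_2\preceq\cdots.$$
The run $\nu$ has finitely many $e$-successors, so $\nu_i=\nu_j$ for some $i<j$. By transitivity, $\nu_i$ is stable and $\rho'\preceq\nu_i$. ∎

**Lemma 7.** *Every CSNNI controller $T$ has the annotation*
$$H=\{(\rho,\mathrm{last}(\nu))\mid\rho\preceq\nu,\ \nu\text{ stable}\}.$$

*Proof.* CSNNI says that $\rho_0$ is stable, so $(\rho_0,s_0)\in H$. Let $\rho\preceq\nu$ with $\nu$ stable, and put $s=\mathrm{last}(\rho)$ and $t=\mathrm{last}(\nu)$. Then $(\nu,t)\in H$, which gives (A1). For (A2), take a step $\rho\xrightarrow{e}\rho'$ of $T$.

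*High action.* All $e$-extensions of $\rho$ are in $T$ and are simulated by $\nu$. So $e$ is safe, and the shadow remains $t$.

*Low action.* Let $\nu'$ be given by Lemma 6. Both $\rho$ and $\nu$ have an $e$-step in $T$, so all their $e$-extensions lie in $T$.

Applying Lemma 6 to each $e$-extension of $\rho$ shows that $\{t\}$ $e$-covers $s$. Applying it to each $e$-extension of $\nu$, using $\nu\preceq\nu$, shows that $\{t\}$ $e$-covers $t$. Thus $\{t\}^e=\{t\}$ and $e$ is safe. This gives the move to $(\mathrm{last}(\rho'),\mathrm{last}(\nu'))$.

*Delay.* For each $\delta\le e$, Lemma 6 shows that $\nu+\delta$ is stable and that $\rho+\delta\preceq\nu+\delta$. The constant family $\{t\}$ witnesses the move. ∎

Conversely, assume that $p_0\in Z^*$. A union of CSNNI controllers need not be CSNNI, so our controller commits to one shadow.

Among the $Z^*$-moves $(s,t)\xrightarrow{e}(s',t')$ with given $s,t,e,s'$, we *select* one. For a delay or a high action there is at most one candidate. For a low action, select the move with $t'=s'$ if it exists. Otherwise select the candidate whose $t'$ is produced by the first edge in a fixed order on $E$. Thus **every move to a position $(t',t')$ is selected**.

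Let $T^*$ be the set of runs underlying sequences of selected moves from $p_0$. All such sequences over a run $\rho$ end in the same position, which we denote $\mathrm{pos}(\rho)$.

**Lemma 8.** *If $p_0\in Z^*$, then $T^*$ is a 1-tracking CSNNI controller, and $T\sqsubseteq T^*$ for every CSNNI controller $T$.*

*Proof.* Selection keeps all delay moves and preserves (†). Hence $T^*$ is a controller, by the first paragraph of the proof of Lemma 4. The selection depends only on regions, so $T^*$ is 1-tracking.

We prove both simulation claims together. If $T=T^*$, let $H$ consist of the pairs $(\rho,t)$ with $\mathrm{pos}(\rho)=(\mathrm{last}(\rho),t)$. If $T$ is any other CSNNI controller, take $H$ from Lemma 7 and apply Lemma 2. In both cases $(\rho_0,s_0)\in H$. Moreover, for $(\rho,t)\in H$, each step $\rho\xrightarrow{e}\rho'$ of $T$ gives a $Z^*$-move
$$(\mathrm{last}(\rho),t)\xrightarrow{e}(\mathrm{last}(\rho'),t')\quad\text{with }(\rho',t')\in H.$$

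Relate $\rho\in T$ to $\sigma\in T^*_l$ if, for some $t$, we have $(\rho,t)\in H$ and $\mathrm{pos}(\sigma)=(t,t)$. The empty runs are related. Consider a related pair and a step as above.

If $e$ is high, then $t'=t$ and $\rho'$ is related to $\sigma$. Otherwise Lemma 3 gives a $Z^*$-move $(t,t)\xrightarrow{e}(t',t')$, and this move is selected. So $\sigma$ has an $e$-extension in $T^*_l$ with position $(t',t')$, and $\rho'$ is related to it. The relation is therefore a simulation. ∎

**Theorem 2.** *For TA without silent edges, with no restriction on non-determinism or on $\Sigma_c$, CSNNI-CP is EXPTIME-complete. On positive instances, one can compute in exponential time a 1-tracking CSNNI controller $T^*$ such that $T\sqsubseteq T^*$ for every CSNNI controller $T$.*

*Proof.* By Lemmas 2, 7 and 8, a CSNNI controller exists iff $p_0\in Z^*$, and then $T^*$ has the stated properties. Lemma 1 with $k=1$ gives the upper bound. Proposition 1 gives the lower bound. ∎

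**Remark 2.** On *dTA* every move is selected. Lemmas 2 and 7 then give $T\subseteq T^*$, which recovers the most permissive CSNNI controller of [1].

For a fixed number of clocks and unary constants, the algorithm of Theorem 2 is polynomial, as is that of Theorem 1 for fixed $k$. In particular, the finite-automaton synthesis problems of [1, Theorems 7 and 10] are solvable in polynomial time. They are stated there as PSPACE-complete, without a hardness proof.

**Example 2.** The automaton of [1, Proposition 4] has the branches
$$q_0\xrightarrow{\ell_1}q_1\xrightarrow{\ell_2}q_3,\qquad q_0\xrightarrow{\ell_1}q_2\xrightarrow{\ell_3}q_4,\qquad q_0\xrightarrow{h}q_5\xrightarrow{\ell_1}q_6,$$
where $q_6$ offers both $\ell_2$ and $\ell_3$, and $\Sigma_c=\{\ell_2,\ell_3\}$. At $(q_6,q_1)$ the action $\ell_2$ is safe and $\ell_3$ is not. At $(q_6,q_2)$ the reverse holds. The two choices of shadow give CSNNI controllers that are incomparable for inclusion, yet each is greatest for $\sqsubseteq$. For SNNI, the shadow $\{q_1,q_2\}$ allows both actions.

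### B. BSNNI-CP

Under bisimulation, every hidden branch must be able to follow the low runs. We use hidden branches as monitors that force the controller to execute a two-counter machine.

Let $\mathcal M$ be a deterministic machine with two counters, both initially zero. An instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. Whether $\mathcal M$ halts is undecidable [16].

The low actions, all controllable, are $\#$ and $c_i,c_i^+,c_i^-$ for $i=1,2$. The only high action $h$ is uncontrollable. Put
$$\mathit{In}_0=\mathit{Out}_0=\{\#\},\qquad \mathit{In}_i=\{c_i,c_i^-\},\qquad \mathit{Out}_i=\{c_i,c_i^+\}\quad(i=1,2).$$
A *round* for an instruction on counter $i$ is a word $u\#$ of one of the following forms.

- Increment: $u$ contains exactly one $c_i^+$, and otherwise only $c_1,c_2$.
- Non-zero branch: $u$ contains exactly one $c_i^-$, and otherwise only $c_1,c_2$.
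- Zero branch: $u\in c_{3-i}^{*}$.

A halting instruction has no round. A round determines the next instruction. Hence there is a partial deterministic finite automaton $B$ that reads exactly the prefixes of the words made of $\#$ followed by rounds for successive instructions, starting with the first. We take its initial state $q_0$ to have no incoming edge.

The TA $A_{\mathcal M}$ has one clock $x$. Its *main* part is $B$, without invariants. Each main edge resets $x$ and has guard $x>0$, except that the $\#$-edge from $q_0$ has guard $x=1$.

There are five *monitor* locations: $\mathit{none}$, $\mathit{wait}_0$, $\mathit{wait}_1$, $\mathit{wait}_2$ and $\mathit{free}$. From each main location, an $h$-edge with guard $x>0$ resets $x$ and enters $\mathit{none}$. From $q_0$, an $h$-edge with guard $x=0$ enters $\mathit{wait}_0$. The monitor edges are low and reset nothing.

- At $\mathit{none}$ with $x=0$, a letter of $\mathit{Out}_i$ leads to $\mathit{wait}_i$, and the other letters loop. With $0<x<1$ or $x>1$, all letters loop. With $x=1$, only $c_1^+$ and $c_2^+$ are available, and they loop.
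- Location $\mathit{wait}_i$ has invariant $x\le1$. With $x<1$, all letters loop. With $x=1$, only the letters of $\mathit{In}_i$ are available, and they lead to $\mathit{free}$.
- At $\mathit{free}$, all letters loop.

This TA is deterministic, and the dates of the letters in a low run increase strictly. A monitor can be started at every date $\theta>0$ of a low run, before the letter at that date if there is one. It checks the condition
$$(*)_\theta\qquad\text{for }i=0,1,2:\quad\text{a letter of }\mathit{Out}_i\text{ occurs at }\theta\iff\text{a letter of }\mathit{In}_i\text{ occurs at }\theta+1.$$
More precisely, consider a timed word with strictly increasing dates. If $(*)_\theta$ holds, the monitor can follow the rest of the word. If the monitor follows the word through a letter of date at least $\theta+1$, then $(*)_\theta$ holds.

**Lemma 9.** *If $\mathcal M$ does not halt, then $A_{\mathcal M}$ has a BSNNI controller.*

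*Proof.* We build an infinite timed word $w$ with $\#$ at each positive integer and no letter before date 1. The $n$-th instruction executed is encoded in $(n,n+1)$ as follows. For $i=1,2$, put $c_i$ one time unit after each letter of $\mathit{Out}_i$ in $(n-1,n)$. To decrement counter $i$, change one of these letters to $c_i^-$. To increment it, add $c_i^+$ at an unused date of the interval. The main part can read $w$, and $(*)_\theta$ holds for every $\theta>0$.

Let $T$ consist of the runs whose trace is a prefix of $w$ and whose duration does not exceed the date of the next letter of $w$. This set is closed under prefixes and $h$-steps, and (C2) holds by determinism. Every run of $T$, whether it ends in the main part or in a monitor, can wait for the next letter and read it. This gives (C3).

It also shows that the delays and low actions available in $T$ depend only on the observation. Since $h$ preserves observations, relating each run to the low run with the same observation witnesses BSNNI. ∎

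**Lemma 10.** *If $A_{\mathcal M}$ has a BSNNI controller, then $\mathcal M$ does not halt.*

*Proof.* Let $R$ witness that $T$ is BSNNI. By determinism and induction, $\sigma R\sigma$ for every $\sigma\in T_l$. If $\sigma\xrightarrow{h}\rho$, then $\rho\in T$ and $\rho R\sigma$. By the converse property of $R$, every monitor started along a run of $T_l$ can follow all continuations of that run in $T_l$.

Take $\sigma\in T_l$. Consider the monitor started just before its last $\#$, or at date 0 if $\sigma$ has no $\#$. At the end of $\sigma$ this monitor is in $\mathit{wait}_0$, so the delays that $T$ allows after $\sigma$ are bounded. Main locations have no invariant. Hence, by (C3), $\sigma$ extends in $T$ by a delay and a low letter.

Iterating gives an infinite timed word $w$, read by the main part, whose first letter is $\#$ at date 1. It satisfies $(*)_\theta$ whenever it has a letter of date at least $\theta+1$.

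We show by induction that each interval $(n,n+1]$ contains finitely many letters of $w$. This is clear for $n=0$. For $n\ge1$, each letter of $\mathit{In}_0\cup\mathit{In}_1\cup\mathit{In}_2$ in the interval occurs exactly one time unit after another letter. So there are finitely many of them, and in particular finitely many $\#$. The remaining letters are of the form $c_i^+$, and each round, complete or not, contains at most one.

The dates of $w$ therefore diverge, and $(*)_\theta$ holds for all $\theta>0$. Thus $\#$ occurs exactly at the positive integers. For $i=1,2$, the first round has no letter of $\mathit{In}_i$. Each later round has as many letters of $\mathit{In}_i$ as the preceding round has letters of $\mathit{Out}_i$.

By induction and the form of the rounds, the $n$-th round corresponds to the $n$-th instruction executed by $\mathcal M$. Its numbers of letters of $\mathit{In}_i$ and $\mathit{Out}_i$ are the values of counter $i$ before and after that instruction. There are infinitely many rounds, so $\mathcal M$ does not halt. ∎

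Lemmas 9 and 10 give:

**Theorem 3.** *BSNNI-CP is undecidable for deterministic TA with one clock, even when all low actions are controllable and there is a single, uncontrollable, high action.*

Table I summarizes the results.

| | *dTA* | Width at most $k$ (unary) | All TA |
|---|---|---|---|
| SNNI-CP | EXPTIME-C [1] | EXPTIME-C (Theorem 1) | undecidable [1] |
| CSNNI-CP | EXPTIME-C [1] | EXPTIME-C (Theorem 2) | EXPTIME-C (Theorem 2) |
| BSNNI-CP | undecidable (Theorem 3) | undecidable (Theorem 3) | undecidable (Theorem 3) |

*Table I. Control problems for TA without silent edges, with controllers as in Definition 1.*

## VII. Conclusion and Future Work

Determinism of the low-level part plays a different role for each of the three properties. It is unnecessary for CSNNI control, where one stored state suffices. For SNNI control it can be weakened to bounded width, but not to a deterministic low-level language. For BSNNI control it does not ensure decidability.

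We have not treated silent low-level edges, for which the finiteness argument of Lemma 6 fails, or controllers required to guarantee that time diverges. It also remains to classify BSNNI-CP for finite automata with arbitrary $\Sigma_c$, and to determine whether the doubly exponential bounds of Corollary 1 are tight.
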